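# Redraft: The Exact Price of Decoding a Distortion-Free Watermark with a Proxy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-aware decoder of CertMark must run the model that wrote the text. We ask how much payload is lost when the decoder holds only a proxy, at Kullback–Leibler divergence $D$ per token, and whether the encoder can buy the loss back with computation. With one call to the deployed model per token, the worst-case loss is $\Theta(\sqrt D)$ nats per token. With any fixed budget of $N>1$ calls per token, we prove that the optimal worst-case loss as $D\to0$ is
$$(1+o(1))\,\frac{D\log(1/D)}{\lambda},\qquad\text{where }\ \frac{e^\lambda-1}{\lambda}=N.$$
It is attained by Redraft, an exactly distortion-free encoder with a certified proxy decoder. The lower bound holds for every distortion-free encoder. The transition between the two laws occurs at $N-1\asymp\sqrt D$, and we determine the loss across it up to absolute constants.

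## 1 Introduction

CertMark (Batorski et al., 2026) places a message in the seed of a Gumbel-max sampler and offers two certified decoders. One reads only the text. The other also runs the deployed model on the original prompt, and it recovers much more on low-entropy tasks. An outside auditor is likely to sit between the two. A provider may share a quantised or distilled model while withholding the deployed weights and the prompt.

With the exact model, a decoder can replay the sampler and recover a payload equal to the entropy of the text. With a proxy, the replay sometimes picks another token, and each disagreement costs evidence. However, the provider knows which proxy it has shared. It could draft text that replays correctly under the proxy, and discard just enough drafts to restore the deployed law. What does each extra model call buy?

We answer this question exactly for accurate proxies. With $N$ drafts on average, the encoder can supply a passage $y$ with probability at most $NQ(y)$, where $Q$ is the proxy. The rest of the deployed law $P$ requires leaving a draft at a position that the decoder cannot predict, which costs about $\log(1/D)$ nats. The mass of that remainder satisfies
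$$\sum_y\bigl(P(y)-NQ(y)\bigr)_+\le \mathrm{KL}(P\|Q)/\lambda .$$
The work lies in sampling the remainder exactly with almost no further calls, and in showing that no adaptive search does better.

The paper makes three contributions.

i) An encoder that is exactly distortion-free for every model and proxy, with a decoder whose certificate holds however poor the proxy is.

ii) Matching upper and lower bounds on the payload loss, including the leading constant, for every fixed budget $N>1$.

iii) The order of the loss for budgets close to one, which shows that an overhead of order $\sqrt D$ is where redrafting starts to pay.

## 2 Related Work

**Distortion-free payloads.** CertMark builds on the Gumbel watermark of Aaronson and Kirchner (2023). Gilani et al. (2026) give a capacity formula for encoders that see one next-token law at a time, and Guo et al. (2026) treat laws known in advance. X. Li et al. (2026) attribute text at the entropy rate by replaying the exact model. Our question adds an imperfect decoder model and charges for every call. The margin used by our decoder is the statistic that Karvonen et al. (2025) use to verify inference. Our certificates are built from e-values (Vovk and Wang, 2021).

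**Channel simulation.** Describing a sample of $P$ by shared samples of $Q$ is the problem of Harsha et al. (2010) and Li and El Gamal (2018). Li (2026) gives the sharp asymptotic cost when computation is unlimited. Our one-call baseline is an elementary relative of these bounds, and we include it only for comparison. Samplers that test whole proposals need exponentially many of them (Goc and Flamich, 2024). We know of no earlier sharp cost for a nearby proxy at a linear number of calls.

**Speculative decoding.** Drafting with one model and correcting with another is due to Leviathan et al. (2023). Appendix G adapts the acceptance recursion of block verification (Sun et al., 2025). We also use the rejection construction of maximal couplings (Thorisson, 2000) and the collision formula for exponential races (Moulton and Jiang, 2018).

## 3 Method

Table 1 lists the main symbols. Logarithms are natural.

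**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $V$, $n$, $m\in\{0,1\}^L$ | finite vocabulary, text length, message |
| $P$, $Q$ | deployed law and proxy law on $V^n$ |
| $p_u$, $q_u$ | their next-token laws after the prefix $u$ |
| $\mathrm{KL}_u$ | $\mathrm{KL}(p_u\Vert q_u)$ |
| $f(r)$ | $r\log r-r+1$ |
| $\lambda(N)$ | the positive root of $(e^\lambda-1)/\lambda=N$, for $N>1$ |

**Preliminaries.** As in CertMark, the keyed pseudorandom function is idealised as a random function, so each message $m$ has an independent seed $\omega_m$. Both parties know $Q$. The encoder may toss private coins, and it learns $P$ through *calls*. A call at $u$ returns $p_u$. As with a transformer, a prefix can be called only after its shorter prefixes. The decoder has no access to $P$.

A *scheme* is an encoder with output $Y$, together with an evidence function $e(y,\omega)\ge0$. We require:

1. **Distortion-free:** $Y\sim P$ for every model $P$ and every message.
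2. **Valid evidence:** $\mathbb E_\omega\, e(y,\omega)\le1$ for every text $y$.
3. **Within budget:** the expected number of calls is at most $Nn$ whenever $\mathrm{KL}(P\|Q)\le nD$.

Evidence $\log e\ge L\log2+\log(1/\delta)$ certifies an $L$-bit message at level $\delta$ (Theorem 2). Exact replay has mean log-evidence $H(P)$, and no scheme has more. We therefore define the *loss* of a scheme as
$$\sup_{P:\ \mathrm{KL}(P\|Q)\le nD}\ \frac{H(P)-\mathbb E\log e(Y,\omega_m)}{n},$$
and the optimal worst-case loss as
$$\Delta(D,N)=\sup_V\ \limsup_{n\to\infty}\ \sup_Q\ \inf_{\text{schemes}}\ \text{loss}.$$
Corollary 1 and Theorem 4 translate both of our bounds into statements about message recovery.

### 3.1 Encoding and Proxy Decoding

The seed supplies independent $\mathrm{Exp}(1)$ variables $E_{u,J}(v)$, indexed by a prefix $u$, a *label* $J\ge1$ and a token $v$. The label lets the encoder revisit a prefix with fresh randomness. Define the Gumbel-max draw from a law $g$, and the *margin* of a token under the proxy, by
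$$\mathrm{Draw}(g;u,J)=\arg\min_v\frac{E_{u,J}(v)}{g(v)},\qquad 
\chi_{u,J}(v)=\frac{E_{u,J}(v)/q_u(v)}{\min_{v'}E_{u,J}(v')/q_u(v')}\ \ge1 .$$
A token has margin one exactly when the proxy replays it.

**Lemma 1 (Margins).** *Fix $u,J$, drop them from the notation, and let $X=\mathrm{Draw}(g)$. Let $q(v)>0$.*

*(a) $\Pr[\chi(v)=1]=q(v)$, and $\mathbb E\,\chi(v)^{-s}\le \frac{s}{s-1}\,q(v)$ for $s>1$.*

*(b) $X\sim g$, and $\mathbb E\log\chi(X)=\mathrm{KL}(g\|q)$.*

*(c) If $g\ge cq$ with $c>0$, then $\chi(X)\le g(X)/(c\,q(X))$, and*
$$\Pr[X=v,\ \chi(v)=1]=\Bigl(\sum_{v'}\max\Bigl\{\frac{q(v')}{q(v)},\frac{g(v')}{g(v)}\Bigr\}\Bigr)^{-1}\ge c\,q(v).$$

*Proof.* See Appendix A.

**Encoder.** Fix a block length $b$, a tolerance $\varepsilon\in(0,\frac12]$, and numbers $N_0,N_1$ with $R_i:=(1-\varepsilon)N_i>1$. Eventually $N_0$ will be just below the budget, and $N_1$ will be large but rarely used. The text is generated block by block, and the last block may be shorter.

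The first procedure follows the proxy until the likelihood ratio becomes large, or is at risk of doing so.

> **Draft$(u_0,i)$.** Increase $J$ by one. Set $u=u_0$, $\alpha=1/N_i$ and $A=0$. Write $r(u)=P(u\mid u_0)/Q(u\mid u_0)$. Until $u$ ends the block:
> 1. Call the model at $u$. Let $B=\{v: r(u)p_u(v)>R_i\,q_u(v)\}$ and add $p_u(B)$ to $A$. If $A>\varepsilon$, stop with an *early alarm*.
> 2. Let $g=p_u$ on $B$ and $g=c\,q_u$ elsewhere, where $c=(1-p_u(B))/(1-q_u(B))$.
> 3. Let $v=\mathrm{Draw}(g;u,J)$. Multiply $\alpha$ by $p_u(v)/g(v)$ and append $v$ to $u$. If $v\in B$, stop with a *late alarm*.
>
> Return $(u,\alpha)$.

The second completes a block exactly. It uses many calls, but its output has few alarms.

> **Finish$(u)$.** Until $u$ ends the block, append a *segment* as follows. Run Draft$(u,1)$ repeatedly, keeping a result $(w,\alpha)$ with probability $\alpha$, until one is kept. Set $u=w$. If the kept draft had an early alarm, also append $\mathrm{Draw}(p_u;u,J)$.

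Call a draft *matched* if all its tokens have margin one. Let $\theta(w)$ be the probability that it is matched, given that it returns $w$. Lemma 1(c) computes this number.

> **Block$(u_0)$.** Set $J=0$, and repeat the following *round* until there is an output.
> 1. Let $(w,\alpha)=$ Draft$(u_0,0)$ and $\theta=\theta(w)$.
> 2. If the draft is matched, extend $w$ to a full block $y$ using $\mathrm{Draw}(q_u;u,J)$, calling the model along the way. Output $y$ with probability $\min\{1,\ \alpha P(y\mid w)/(\theta Q(y\mid w))\}$.
> 3. If there is no output yet, repeat the following. With probability $1-\alpha$, end the round. Otherwise let $y=$ Finish$(w)$, and output it with probability $\bigl(1-\theta Q(y\mid w)/(\alpha P(y\mid w))\bigr)_+$.

**Theorem 1 (Distortion-free generation).** *For every $P$, $Q$ and $m$, the encoder halts almost surely and its output has law $P$.*

*Proof.* See Appendix B.

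**Proxy decoder.** The decoder does not know which labels were used, so it averages over them. Let $0<D\le\frac12$. A *parse* of a block gives every position a label and flags some positions. Parses have the following prior.

- The first label is $J\ge1$ with probability $2^{-J}$.
- Each position is flagged with probability $D$.
- After a flagged position, the label increases by $j\ge0$ with probability $2^{-j-1}$. Elsewhere it stays fixed.

A token $v$ with prefix $u$ and label $J$ receives the score
$$\frac{\mathbf 1\{\chi_{u,J}(v)=1\}}{q_u(v)}\ \text{ if unflagged},\qquad \frac{\chi_{u,J}(v)^{-2}}{2\,q_u(v)}\ \text{ if flagged},$$
and the score is zero if $q_u(v)=0$. Let $e_i$ be the prior mean of the product of the scores in block $i$. The evidence is
$$e(y,\omega)=\prod_i\frac{1+e_i}{2}.\tag{1}$$
Each $e_i$ is a forward recursion over positions and labels. Capping the labels only lowers it, and so preserves the certificate below.

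### 3.2 Certification and Theoretical Analysis

**Theorem 2 (Certified decoding).** *The evidence (1) is valid. For any valid evidence, let $\hat m$ maximise $e(Y,\omega_{m'})$ over $m'$. Return $\hat m$ if $(2^L-1)/e(Y,\omega_{\hat m})\le\delta$, and abstain otherwise. Then, for every $P$ and $Q$, a wrong message is returned with probability at most $\delta$.*

*Proof.* See Appendix C.

The quality of the proxy thus affects only how often the decoder abstains. To quantify this, put
$$a_i=\Bigl(1+\frac1\varepsilon\Bigr)\frac{R_i}{f(R_i)},\qquad C=(N_1+4)(1+a_0+a_1).$$

**Theorem 3 (Payload and calls).** *If $\mathrm{KL}(P\|Q)\le nD$, Redraft makes at most $(N_0+CbD)\,n$ calls in expectation. Its loss is at most $\bar\Delta+(N_0+1)/n$, where*
$$\bar\Delta=\Bigl(\frac1{\lambda(R_0)}+a_1\Bigr)D\log\frac4D+(C+2)D+\frac{N_0+1}{b}.$$
*Neither bound depends on the vocabulary.*

**Corollary 1 (Recovery from one text).** *Fix $V$ and the parameters, and let $n\to\infty$. Let $H_i$ and $K_i$ be the entropy of block $i$ and its divergence from the proxy, given the earlier blocks. Suppose that $\frac1n\sum_iH_i\ge H-o(1)$ and $\frac1n\sum_iK_i\le D+o(1)$ in probability. Then, at every rate below $H-\bar\Delta$ nats per token, the decoder returns $m$ with probability tending to one, at an exponentially small level $\delta$.*

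*Proof.* See Appendix D for both statements.

### 3.3 Optimality

The hard instance is a proxy that is exact except at rare, unpredictable prefixes, where one token is more likely than the proxy believes. For $1<r\le k$, let $p^{v}$ be the law on $k$ tokens that gives $v$ probability $r/k$ and is uniform on the others. Its divergence from the uniform law is
$$\kappa=\frac rk\log r+\Bigl(1-\frac rk\Bigr)\log\frac{k-r}{k-1}.$$

**Theorem 4 (Lower bound for every encoder).** *Let $|V|=k$, $1\le N<r\le k$, $0<\gamma\le\min\{1/k,\ D/(k\kappa)\}$ and $x>1$. Let $Q$ be uniform. There is a random model $P$, always satisfying $\mathrm{KL}(P\|Q)\le nD$, with the following property. For every distortion-free encoder within budget, if $S$ comprises its key, message and private coins, then*
$$\frac{I(S;Y)}n\le\log k-\frac{\gamma(r-N)\log x}{1+2\gamma x}+o(1)\qquad(n\to\infty).\tag{2}$$
*Consequently,*
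$$\Delta(D,N)\ge\frac{\gamma(r-N)\log x}{1+2\gamma x}-D.\tag{3}$$

*Proof.* See Appendix E.

By Fano's inequality, (2) bounds the rate of every reliable decoder that lacks $P$. This holds whether or not the decoder is certified, and however the message enters the encoder.

**Theorem 5 (The price of a proxy).** *For $0<D\le1$ we have $\sqrt D/8-D\le\Delta(D,1)\le2\sqrt D$, and $\Delta(D,\infty)=0$. For every fixed $N\in(1,\infty)$,*
$$\lim_{D\to0}\ \frac{\Delta(D,N)}{D\log(1/D)}=\frac1{\lambda(N)}.$$

*Proof.* See Appendix F.

Any fixed overhead therefore removes the square root, while no fixed overhead removes the logarithm. The constant $1/\lambda(N)$ is about $5.33$, $1.31$, $0.80$ and $0.28$ for $N=1.1$, $1.5$, $2$ and $10$. It diverges as $N\downarrow1$, and a second encoder covers that range.

**Theorem 6 (Small overheads).** *Uniformly over $0\le\eta\le\frac1{48}$ and $0<\sqrt D\le\frac1{48}$, up to absolute constant factors,*
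$$\Delta(D,1+\eta)\asymp\frac{D\,\log(2+\eta^2/D)}{\eta+\sqrt D}.$$

*Proof.* See Appendix G.

## 4 Conclusion

Certified decoding near the entropy rate does not need the deployed model. With an accurate proxy and $N>1$ calls per token, the optimal worst-case loss is asymptotically $D\log(1/D)/\lambda(N)$.

The results are theoretical. We ran no experiments, and our bounds approach the limit in Theorem 5 slowly. The encoder must know the proxy, recovery is proved for unedited text, and the decoder still enumerates the candidate messages. Whether a constant budget helps against a proxy unknown to the encoder remains open.

## A Proof of Lemma 1

In a race of independent exponentials, each wins with probability proportional to its rate, and the minimum is exponential with the total rate. This gives $X\sim g$.

**(a)** For $x\ge1$, the event $\chi(v)\le x$ says that $v$ wins when its rate is raised to $xq(v)$. Its probability is $xq(v)/(xq(v)+1-q(v))\le xq(v)$, with equality at $x=1$. Hence
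$$\mathbb E\chi(v)^{-s}=\int_0^1\Pr[\chi(v)\le z^{-1/s}]\,dz\le \frac{s}{s-1}\,q(v).$$

**(b)** We have
$$\log\chi(X)=\log\frac{g(X)}{q(X)}+\log\min_v\frac{E(v)}{g(v)}-\log\min_v\frac{E(v)}{q(v)}.$$
Both minima are $\mathrm{Exp}(1)$, so their logarithms cancel in expectation.

**(c)** For every $v'$, $E(X)/g(X)\le E(v')/g(v')\le E(v')/(cq(v'))$. This gives the bound on $\chi(X)$. The event $\{X=v,\chi(v)=1\}$ says that each $E(v')$ with $v'\ne v$ exceeds $E(v)$ times the displayed maximum. Integrating over $E(v)$ gives the formula. Each maximum is at most $g(v')/(cq(v))$, so their sum is at most $1/(cq(v))$. ∎

## B Proof of Theorem 1

Under one label the prefix only grows, and different blocks draw at prefixes of different lengths. Each draw therefore uses a fresh vector $E_{u,J}$. It suffices to treat one block, and we write $P,Q$ for its laws given the earlier blocks.

**Step 1: a draft.** While a draft runs, $r(u)\le R_i$, so $p_u>q_u$ on $B$. Thus $1-p_u(B)\le c\le1$ and $g\ge cq_u$. The product of the constants $c$ over all drawn tokens is at least $1-\varepsilon$, because the corresponding values $p_u(B)$ sum to at most $\varepsilon$. Before a late alarm,
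$$\alpha=\frac{r(u)}{N_i\prod c}\le\frac{R_i}{N_i(1-\varepsilon)}=1,$$
and a token of $B$ leaves $\alpha$ unchanged. So $\alpha$ is a probability.

The stopping rule and $\alpha$ are functions of the tokens. If $G(w)$ is the probability of returning $w$, the update of $\alpha$ gives
$$G(w)\,\alpha(w)=P(w\mid u_0)/N_i.\tag{4}$$
Applying Lemma 1(c) at each step gives
$$G(w)\,\theta(w)\ge(1-\varepsilon)\,Q(w\mid u_0).\tag{5}$$

**Step 2: Finish.** By (4), each draft is kept with probability $1/N_1$, and the kept draft is a sample of $P$ up to a stopping time. The extra token also follows $P$. Every segment is nonempty. Hence Finish$(w)$ halts and returns a sample of $P(\cdot\mid w)$, using $N_1$ drafts per segment on average.

**Step 3: a round.** Condition on $w$. Line 2 of Block outputs $y$ with probability $\min\{\theta Q(y\mid w),\alpha P(y\mid w)\}$. Line 3 is therefore reached with probability
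$$z=1-\alpha+\sum_y\bigl(\alpha P(y\mid w)-\theta Q(y\mid w)\bigr)_+ .$$
Each iteration of line 3 is the last with this same probability $z$. So the expected number of iterations given $w$ is one, or zero if $z=0$. In either case, line 3 outputs $y$ with probability
$$\bigl(\alpha P(y\mid w)-\theta Q(y\mid w)\bigr)_+.\tag{6}$$
The two lines together output $y$ with probability $\alpha P(y\mid w)$. By (4), a round outputs $y$ with probability $P(y)/N_0$. The rounds are independent and identically distributed, so their mean number is $N_0$ and the output has law $P$. ∎

## C Proof of Theorem 2

Fix a text and a parse. Scores at different positions use different seed vectors, and each has mean at most one by Lemma 1(a). Hence $\mathbb E e_i\le1$. The $e_i$ are independent, so (1) is valid.

For $m'\ne m$, the seed $\omega_{m'}$ is independent of $Y$. By Markov's inequality, $e(Y,\omega_{m'})\ge(2^L-1)/\delta$ has probability at most $\delta/(2^L-1)$. Sum over the wrong candidates. ∎

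## D Proof of Theorem 3 and Corollary 1

Work within one block, of length $b'\le b$, entropy $H$ and divergence $K<\infty$. Let $K_w$ be the divergence of the rest of the block after $w$. Sums over $w$ range over the possible results of Draft$(u_0,0)$. The chain rule gives $\sum_wP(w)K_w\le K$.

By Step 3 of Appendix B, the expected number of invocations of Finish$(w)$ over all rounds is at most
$$N_0G(w)\alpha(w)=P(w).\tag{7}$$
Each invocation uses fresh randomness. By Wald's identity, we may therefore bound any total cost of these invocations by weighting the mean cost of Finish$(w)$ by $P(w)$.

**Step 1: alarms are rare.** Apply the stopping rule of Draft$(\cdot,i)$ to a sample of $P$, from any starting prefix. Let $w^+$ be the stopped prefix, extended by one token after an early alarm. Let $K^+$ be the divergence between its laws under $P$ and $Q$.

Each step up to $w^+$ adds to $A$ the conditional probability of a token in $B$, and such a token can only be the last one. So the final value of $A$ has mean $\Pr[r(w^+)>R_i]$. An early alarm needs $A>\varepsilon$, and a late alarm needs $r(w^+)>R_i$. Moreover $K^+=\mathbb E_Qf(r(w^+))$, where $f\ge0$ and $f(r)/r$ increases for $r>1$. Therefore
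$$\Pr[\text{alarm}]\le\Bigl(1+\frac1\varepsilon\Bigr)\Pr[r(w^+)>R_i]\le a_iK^+.\tag{8}$$
The segments of Finish$(w)$ partition the rest of the block. By (8) and the chain rule, at most $a_1K_w$ of them have an alarm, on average.

**Step 2: labels and calls.** Finish$(w)$ does nothing unless $w$ had an alarm, and it has at most one segment without an alarm. By (7) and (8), the final label satisfies
$$\mathbb EJ\le N_0+N_1(a_0+a_1)K.\tag{9}$$
Each label accounts for at most $b'$ calls. Summing over blocks and using $\sum_i\mathbb EK_i\le nD$ proves the bound on calls.

**Step 3: flags.** Give each output token the label under which it was drawn. If the output came from line 2, flag nothing. If it came from line 3, flag the last token of $w$, provided $w\ne u_0$. Also flag the last token of each alarmed segment in the accepted run of Finish.

This is a parse, because labels change only after flags and never decrease. By Lemma 1(c), every unflagged token has margin one.

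Convexity gives $f(r)\ge\lambda r-(e^\lambda-1)$ for all $r\ge0$. For $\lambda=\lambda(R_0)$, the right side equals $\lambda(r-R_0)$. Using (4), (5) and (6), the output comes from line 3 with probability at most
$$\sum_y\bigl(P(y)-R_0Q(y)\bigr)_+\le \frac1{\lambda(R_0)}\sum_yQ(y)f\Bigl(\frac{P(y)}{Q(y)}\Bigr)=\frac K{\lambda(R_0)} .$$
The accepted run of Finish has no more alarms than all runs together. Hence the number $F$ of flags satisfies
$$\mathbb EF\le\Bigl(\frac1{\lambda(R_0)}+a_1\Bigr)K.\tag{10}$$

**Step 4: margins.** A margin exceeds one only at a late alarm or at an extra token of Finish. An extra token at $u$ has mean log-margin $\mathrm{KL}_u$, by Lemma 1(b). At a late alarm, $c\ge\frac12$, so Lemma 1(c) gives $\chi\le2p_u(v)/q_u(v)$. This bound depends only on the tokens, so conditioning on acceptance does not affect it.

Since each term $p\log(p/q)-p+q$ is nonnegative,
$$\sum_{v\in B}p_u(v)\log\frac{2p_u(v)}{q_u(v)}\le\mathrm{KL}_u+2p_u(B).$$
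The prefix $w$ of the output is distributed according to $P$, so it contributes at most $(1+2a_0)K$. A run of Finish$(w)$ contributes at most $(1+2a_1)K_w$. Thus
$$\mathbb E\sum\log\chi\le2(1+a_0+a_1)K.\tag{11}$$

**Step 5: evidence.** Keep only this parse in $e_i$, and use $1-D\ge e^{-2D}$. This gives
$$\log e_i\ge\log\frac1{Q(Y)}-F\log\frac4D-J\log2-2\sum\log\chi-2Db'.$$
Put $\xi_i=\log\frac{1+e_i}2$. Since $\mathbb E\log(1/Q(Y))\ge H$, the bounds (9)–(11) yield
$$\mathbb E[\xi_i\mid\text{past}]\ge H_i-\Bigl[\Bigl(\frac1{\lambda(R_0)}+a_1\Bigr)\log\frac4D+C\Bigr]K_i-2Db'-(N_0+1).\tag{12}$$
Summing over at most $n/b+1$ blocks proves Theorem 3.

**Step 6: the corollary.** We have $\xi_i\ge-\log2$. Summing the validity bound over all possible blocks gives $\mathbb E[\exp(\xi_i)\mid\text{past}]\le|V|^b$. So the conditional variances of the $\xi_i$ are bounded independently of $n$. Chebyshev's inequality for martingales and (12) now give $\frac1n\log e(Y,\omega_m)\ge H-\bar\Delta-o(1)$ in probability.

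Let the rate be $H-\bar\Delta-2\zeta$ with $\zeta>0$, and take $\delta=\exp(-\zeta n)$. The decoder abstains with probability $o(1)$, and by Theorem 2 it errs with probability at most $\delta$. ∎

## E Proof of Theorem 4

**Step 1: the model.** Give each prefix $u$ an independent variable $Z_u$. It equals each token $v$ with probability $\gamma$, and is blank otherwise. Call $u$ *open* if fewer than $\lfloor nD/\kappa\rfloor$ of its proper prefixes are non-blank. Set $p_u=p^v$ if $u$ is open and $Z_u=v$, and let $p_u$ be uniform otherwise.

Every path meets at most $nD/\kappa$ nonuniform laws. Hence $\mathrm{KL}(P\|Q)\le nD$ and $H(P)\ge n(\log k-D)$.

Write $u\preceq Y$ if $u$ is a prefix of $Y$. By distortion-freeness, $\Pr[u\preceq Y\mid Z]=P(u)$, which depends only on the variables at proper prefixes of $u$. So the variables met along $Y$ are independent, each non-blank with probability $k\gamma\le D/\kappa$. By the law of large numbers,
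$$\sum_{|u|<n}\Pr[u\text{ open},\ u\preceq Y]=n-o(n).\tag{13}$$

Almost surely, every proper prefix of $Y$ is called. Otherwise the encoder would, with positive probability, emit some $uv$ without calling $u$. It would then do the same under a model changed only by setting $p_u(v)=0$ and renormalising, which contradicts distortion-freeness.

**Step 2: default tokens.** The output is a function of the independent variables $S$ and $Z$. Let $\pi_s$ be the law of $Y$ given $S=s$. Let $d_s(u)$ be a most likely next token after $u$ under $\pi_s$, chosen arbitrarily if $\pi_s(u)=0$.

Position $t$ is a *deviation* of $y$ if $y_t\ne d_s(y_{<t})$. Let $M_s(y)$ count the deviations. Each has conditional probability at most $\frac12$, so $\pi_s(y)\le2^{-M_s(y)}$ and
$$\mathbb EM_S(Y)\le2H(Y\mid S).\tag{14}$$
Let $T_s(y,Z)$ count the deviations $t$ at which also $Z_{y_{<t}}=y_t$, and write $T=T_S(Y,Z)$.

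**Step 3: the budget forces deviations.** Almost surely,
$$T\ge\sum_{u,v}\Bigl(\mathbf 1\{Z_u=v,\ u\text{ open},\ uv\preceq Y\}-\mathbf 1\{Z_u=v,\ u\text{ called},\ d_S(u)=v\}\Bigr).$$
The first indicator has mean $\gamma\frac rk\Pr[u\text{ open},\ u\preceq Y]$.

For the second, no answer received before the first call at $u$ depends on $Z_u$. So the event $\{u\text{ called},\ d_S(u)=v\}$ is independent of $Z_u$. Summed over $u$ and $v$, the second indicators therefore have mean at most $\gamma Nn$. With (13),
$$\mathbb ET\ge\gamma(r-N)\,n-o(n).\tag{15}$$

**Step 4: these deviations cost entropy.** For fixed $s$ and $y$, $T_s(y,Z)$ is binomial with parameters $M_s(y)$ and $\gamma$. Hence $\mathbb E_Z\,x^{T_s(y,Z)}\le\exp(\gamma xM_s(y))$. Bounding the term for $y=Y$ by the sum over all $y$ gives
$$\mathbb E\bigl[\pi_s(Y)\,x^{T}\exp(-\gamma xM_s(Y))\mid S=s\bigr]\le\sum_y\pi_s(y)=1 .$$
Jensen's inequality and (14) yield
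$$\mathbb ET\cdot\log x\le(1+2\gamma x)\,H(Y\mid S).$$
Together with (15) and $I(S;Y)\le n\log k-H(Y\mid S)$, this proves (2).

**Step 5: evidence.** Valid evidence has mean at most one when the text and the seed are independent. The Donsker–Varadhan inequality, $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu \exp\phi$, then gives $\mathbb E\log e\le I(S;Y)$. Since $H(P)\ge n(\log k-D)$ always, the loss averaged over $Z$ is at least the right side of (3), up to $o(1)$. The worst case is at least this average. ∎

## F Proof of Theorem 5

**Upper bound for $1<N<\infty$.** Fix $N_0\in(1,N)$, then $\varepsilon$ with $R_0>1$, then $N_1$. Take
$$b=\Bigl\lceil\frac1{D\sqrt{\log(1/D)}}\Bigr\rceil .$$
As $D\to0$ we have $bD\to0$, so Redraft is eventually within budget. Also $1/b=o(D\log(1/D))$. By Theorem 3, the limit superior of $\Delta(D,N)/(D\log(1/D))$ is at most $1/\lambda(R_0)+a_1$. Let $N_1\to\infty$, so that $a_1\to0$. Then let $\varepsilon\to0$ and $N_0\uparrow N$, and use the continuity of $\lambda$.

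**Lower bound for $1<N<\infty$.** Let $\lambda=\lambda(N)$ and $r=e^\lambda$. Then $r>N$ and $f(r)=\lambda(r-N)$. Fix $k>r$. In (3), take $\gamma=D/(k\kappa)$ and $x=1/(\gamma\log(1/\gamma))$, which is admissible for small $D$. The limit inferior is then at least $(r-N)/(k\kappa)$. As $k\to\infty$ we have $k\kappa\to f(r)$, so this bound tends to $1/\lambda$.

**One call per token.** Use CertMark's rule $Y_t=\mathrm{Draw}(p_u;u,1)$, where $u=Y_{<t}$. Let $e$ be the product of the scores $\frac{s-1}s\chi_{u,1}(Y_t)^{-s}/q_u(Y_t)$. By Lemma 1, this evidence is valid, and
$$H(P)-\mathbb E\log e=(s-1)\,\mathrm{KL}(P\|Q)+n\log\frac s{s-1}.\tag{16}$$
The choice $s=1+D^{-1/2}$ gives loss at most $2\sqrt D$.

For the lower bound, take $k=2$ and $r=1+\sqrt D$. Then $\kappa\le D$, because the divergence is at most the chi-squared divergence. With $\gamma=\frac12$ and $x=3$, (3) gives $\frac{\log3}8\sqrt D-D$.

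**Unlimited calls.** Treat the whole text as a single token in (16), with $s=1+1/(nD)$. The total loss is at most $1+\log(1+nD)=o(n)$. The loss is never negative, since $\mathbb E\log e\le I(S;Y)\le H(P)$ for a fixed model. ∎

## G Proof of Theorem 6

**Lower bound.** Let $j=2(\eta+\sqrt D)\le\frac1{12}$. In (3), take $k=2$, $r=1+j$, $\gamma=D/(2j^2)\le\frac18$ and $x=1/\gamma$. This is admissible because $\kappa\le j^2$. Since $r-N\ge j/2$,
$$\Delta(D,1+\eta)\ge\frac{D\log(2j^2/D)}{12j}-D.$$
The first term is at least $2D$, and it has the claimed order.

For $\eta\le\sqrt D$, the upper bound follows from Theorem 5. Assume now that $\eta>\sqrt D$. The encoder below lets the seed announce where a rewind is likely, which makes rewinds cheaper to decode.

**Encoder.** Put $\ell=\eta/4$, $\alpha_-=1-2\ell$ and $\alpha_+=1-\ell$. Let $\alpha(\varnothing)=\alpha_+$, and let $\alpha(uv)$ be $\alpha(u)p_u(v)/q_u(v)$ clipped to $[\alpha_-,\alpha_+]$. Define
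$$\beta_u(v)=\bigl(\alpha(u)p_u(v)-\alpha_+q_u(v)\bigr)_+,\qquad\beta_u=\sum_v\beta_u(v).$$
The seed supplies a second family of exponentials $E'_{u,J}(v)$.

The encoder keeps countdown clocks whose speeds sum to one, each pointing to a prefix. To *restart at $w$*, it increases $J$, discards all clocks, creates one private $\mathrm{Exp}(1)$ clock pointing to $w$, and moves to $w$. It begins with $J=0$ and a restart at the empty prefix. Whenever a clock expires, it restarts at that clock's prefix.

On arriving at $u$ with $|u|<n$ and $\alpha=\alpha(u)$, it does the following.

1. Call the model, and multiply all speeds by $(1-\alpha)/(1-\alpha+\beta_u)$.
2. For each $v$, add a clock pointing to $uv$, with initial value $E'_{u,J}(v)$ and speed $\beta_u(v)/(1-\alpha+\beta_u)$.
3. Let $v=\mathrm{Draw}(q_u;u,J)$, and run the clocks for time $\tau=\bigl(\log\frac{\alpha_-q_u(v)}{\alpha p_u(v)}\bigr)_+$. If none expires, move to $uv$.

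At $|u|=n$, it runs the clocks for time $\log(1/\alpha(u))$ and outputs $u$ if none expires.

**Exactness and calls.** By memorylessness, a run of length $\tau$ causes an expiry with probability $1-e^{-\tau}$. The expiring clock is selected in proportion to speed, and later rescalings preserve the ratios of existing speeds.

Call an arrival *final* if no clock present at that moment ever expires. We claim that an arrival at $u$ is final and leads to the output $y$ with probability $\alpha(u)P(y\mid u)$. This is clear for $|u|=n$, and we proceed by backward induction.

The drafted token $v$ leads to a final arrival at $uv$ with probability
$$q_u(v)e^{-\tau}\alpha(uv)=\min\{\alpha_+q_u(v),\ \alpha p_u(v)\}.$$
With the remaining probability $1-\alpha+\beta_u$, a clock in the enlarged list expires. So the new clock for $v$ expires with probability $\beta_u(v)$. In that case the encoder restarts at $uv$ until an arrival there is final, which yields a sample of $P(\cdot\mid uv)$. The two contributions sum to $\alpha p_u(v)$, proving the claim.

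Hence $Y\sim P$. Exactly one arrival at each depth is final, so $u$ receives $P(u)/\alpha(u)$ arrivals on average. The expected number of calls is at most $n/\alpha_-\le(1+\eta)n$.

**Evidence.** Use the same label weights as in Section 3.1, but omit the factors $D$ and $1-D$. Put $h_0=D/\ell$ and $h=E'_{u,J}(v)/q_u(v)$. Score an unflagged token by $\mathbf 1\{\chi=1\}$ and a flagged token by $(1+h/h_0)^{-2}$, each divided by $(1+h_0)q_u(v)$. The weighted sum over parses is valid, since $\mathbb E(1+h/h_0)^{-2}\le h_0q_u(v)$.

Flag the $F$ tokens that were set by expiries of seeded clocks. Then $F\le J$ and $\mathbb EJ\le2(1+\mathbb EF)$. Keeping only this parse gives
$$\log e\ge\log\frac1{Q(Y)}-nh_0-2J-2\sum_{\text{flags}}\log(1+h/h_0).\tag{17}$$

**Number of flags.** We have $\mathbb EF=\sum_uP(u)\beta_u/\alpha(u)$. Let $x_1=1/\alpha_+$ and $x_2=1/\alpha_-$, so that $x_2-x_1\ge\ell$. Let $\Phi$ vanish on $[x_2,\infty)$, have slope $-1$ below $x_1$, and have a linear derivative between these points, with $\Phi'$ continuous. For $x=1/\alpha(u)$ and $x'=xq_u(v)/p_u(v)$,
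$$\Phi(x')=(x_1-x')_++\Phi\bigl(1/\alpha(uv)\bigr),\qquad \frac{\beta_u}{\alpha(u)}\le\mathbb E_{v\sim p_u}(x_1-x')_+ .$$
Taylor's formula gives
$$\Phi(x')\le\Phi(x)+\Phi'(x)(x'-x)+\min\Bigl\{\frac{(x'-x)^2}{2\ell},\ |x'-x|\Bigr\}.$$
As $x\le2$, the linear term has mean at most $2q_u(\{p_u=0\})\le2\,\mathrm{KL}_u$. The last term has mean at most
$$\frac4\ell\sum_v\frac{(p_u(v)-q_u(v))^2}{\max\{p_u(v),q_u(v)\}}\le\frac8\ell\,\mathrm{KL}_u,$$
where we used $f(r)\ge(r-1)^2/(2\max\{1,r\})$. Telescoping along $Y$ gives
$$\mathbb EF\le1+10nD/\ell.\tag{18}$$

**Cost of a flag.** The clock for $(u,v)$ has speed at most $(p_u(v)-q_u(v))_+/\ell$. Suppose it expires after running for a total time $\Lambda$, and put $r=p_u(v)/q_u(v)>1$. Then $h\le(r-1)\Lambda/\ell$, so
$$\log\Bigl(1+\frac h{h_0}\Bigr)\le\log\Bigl(1+\frac{\ell^2}D\Bigr)+\log\Bigl(1+\frac{r-1}\ell\Bigr)+\log\Bigl(1+\frac\Lambda\ell\Bigr).\tag{19}$$

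The second term is at most $(\log r)/\ell$, and this flag occurs with probability at most $2P(u)q_u(v)(r-1)$. Since $(r-1)\log r\le2f(r)$ for $r\ge1$, the second terms total at most $4nD/\ell$ in expectation.

For the third term, the running periods of different expired clocks are disjoint. By subadditivity, it suffices to charge each individual run $1/\ell$ times its realised length, whenever a clock present during that run eventually expires. Consider a run of planned length $\tau$, and put $\varphi=1-e^{-\tau}$.

- An expiry during the run contributes $\ell^{-1}\int_0^\tau ze^{-z}dz\le\varphi^2/\ell$ on average.
- If the run is survived, a present clock later expires with probability at most $2\ell$. This contributes at most $2\tau e^{-\tau}\le2\varphi$.

The expected sum of $\varphi$ over all runs is the expected number of expiries, which is at most $\mathbb EJ$. At a prefix $u$ with $|u|<n$, we have $\varphi\le(1-p_u(v)/q_u(v))_+$, so $\mathbb E_{v\sim q_u}\varphi^2\le2\,\mathrm{KL}_u$. Each $u$ has at most $2P(u)$ arrivals on average, and runs at depth $n$ have $\varphi\le2\ell$. The third terms therefore total $O(1+nD/\ell)$.

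Substituting these bounds and (18) into (17) gives the loss
$$O\Bigl(\frac D\ell\log\Bigl(2+\frac{\ell^2}D\Bigr)\Bigr)+o(1)\qquad(n\to\infty),$$
with an absolute implied constant. Since $\ell=\eta/4$ and $\eta>\sqrt D$, this is the claimed order. ∎
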